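\documentclass[10pt, conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Cp}{\mathscr{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{The PIR Capacity of Every $r$-Multigraph\\ Within a Factor $1+O(1/\sqrt{r})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from non-colluding servers that form the vertices of a graph $G$, where every edge carries $r$ files stored at its two endpoints. We determine the capacity of every such $r$-multigraph within a factor $1+O(1/\sqrt r)$. The implied constant is absolute, so $G$ may grow arbitrarily with $r$. To this accuracy, the reciprocal of the capacity is a sum of explicit terms, one for each star in a spanning star forest of $G$ that can be found in polynomial time. The contribution of a star with $n$ leaves changes form at $n=r$ and at $n=3r$. Our scheme is linear, and our converse covers all schemes. The formula errs by at most $5\sqrt r$ per star, and we show that an error of order $\sqrt r$ does occur. As consequences, we characterize the sequences of $N$-vertex graphs whose capacity is asymptotic to $1/N$ as $r\to\infty$, and we obtain the asymptotic capacity of complete bipartite multigraphs for every $r$ as the ratio of the two sides grows.
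\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user downloads one file from a set of servers while hiding its index from each of them. The \emph{rate} of a scheme is the ratio of the file size to the total download, and the \emph{capacity} is the supremum of the rates. Sun and Jafar \cite{SJ17} found the capacity when every server stores every file.

Partial replication is modeled in \cite{RTY20} by a graph, with servers as vertices and files as edges. The capacity is known for cycles \cite{BU19}, paths \cite{Kong25} and the star with four leaves \cite{YJ23}. General bounds are given in \cite{SGT23}, where the capacity of the star with $n$ leaves is shown to have order $1/\sqrt n$. For complete graphs, the bounds of \cite{Ge25} are asymptotically within $5\%$ of each other. For the complete bipartite graph $\mathbb K_{m,n}$ with $m\le n$, the reciprocal of the capacity is placed between $\sqrt{2mn}-m/2$ and $2m\sqrt n+m$ in \cite{Kong25}.

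Two servers usually share more than one file. The $r$-multigraph $G^{(r)}$ describes the system in which each edge of $G$ carries $r$ files. If $G$ is fixed and has $N$ vertices, none isolated, then the capacity tends to $1/N$ as $r\to\infty$ \cite{JJ20}, so this limit retains nothing of the graph but its order. Meel, Kong, Maranzatto, Tamo and Ulukus \cite{Meel25} asked how the capacity depends on $G$ and on a finite $r$ together. They obtained lower and upper bounds by dividing bounds for $G$ by $2-2^{1-r}$, and these agree on paths of even order. Further bounds and schemes appear in \cite{Kong25,Ge25,SK26}. The remaining gap is unbounded, already for the multi-star with $n$ leaves. There, the schemes of \cite{Kong25} and $r$ copies of the scheme of \cite{SGT23} download about $\min\{n,2r\sqrt n\}$ times the file size, whereas the converse bounds of these works give about $\sqrt{2n}$.

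In this work, we answer the question for all graphs up to a factor that tends to one with $r$. Define
\begin{align}\label{eq:phi}
\varphi_r(n)\triangleq 1+\begin{cases}
n, & n\le r,\\
(n+r)/2, & r\le n\le 3r,\\
2\sqrt{r(n+r)}-2r, & n\ge 3r.
\end{cases}
\end{align}
Let $G$ have no isolated vertices. A local search, which does not depend on $r$, partitions its vertices into stars with $n_1,\ldots,n_s$ leaves. With $\Phi=\sum_i\varphi_r(n_i)$, we prove for every $r\ge1$ that
\begin{align}\label{eq:main}
\Big(1-\frac{2}{r+1}\Big)\Phi\le\frac1{\Cp(G^{(r)})}\le\Big(1+\frac5{\sqrt r}\Big)\Phi .
\end{align}
Thus, for large $r$, a system with up to $\binom N2$ edges costs essentially as much as a star forest inside it. Our bounds are not exact. In particular, for fixed $r$ they do not improve the known constants for paths, cycles or complete graphs.

The main ingredient is a new scheme in which a rarely contacted server helps all of its neighbors at once, at a cost equal to the largest of their needs. For the converse, we reduce a multi-star to an exact-repair regenerating code. We then use an inequality proved for linear codes by Prakash and Krishnan \cite{PK15}, and recently for all codes by Tian \cite{Tian26}. A separate argument shows that the order $1/\sqrt r$ on the right of \eqref{eq:main} cannot be reduced.

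\section{Problem Formulation}
Let $G$ be a simple graph on $N$ vertices, none of them isolated. The vertices are non-colluding servers. In $G^{(r)}$, each edge $uv$ carries $r$ files, which are stored at $u$ and $v$ only. We write $f\in uv$ if $W_f$ is one of them. The $K=r|E(G)|$ files are independent and uniform on $\F_2^L$.

To retrieve $W_\theta$, the user draws queries $(Q_v)_v$ from a finite set, independently of the files. Server $v$ returns an answer $A_v$, which is a function of $Q_v$ and of its files. A scheme must meet two requirements.
\begin{itemize}
\item \emph{Reliability:} for each $\theta$, the file $W_\theta$ is a function of the queries and the answers.
\item \emph{Privacy:} for each $v$, the distribution of $Q_v$ does not depend on $\theta$.
\end{itemize}
As in \cite{Meel25}, the capacity is
\begin{align}
\Cp(G^{(r)})\triangleq\sup\frac{L}{\sum_vH(A_v)},
\end{align}
over all $L$ and all schemes. We call $H(A_v)/L$ the \emph{load} of $v$.

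Load $1$ at every server is always achievable \cite{chor,RTY20}. The user picks a uniformly random set of files, and each server adds up those of its files that lie in the set. At one of the two servers storing $W_\theta$, the membership of $W_\theta$ is flipped. The answers sum to $W_\theta$. We call this the \emph{basic scheme}.

A \emph{star factor} $F$ of $G$ is a spanning subgraph whose components are stars, each with a designated center and at least one leaf. The \emph{size} $n(X)$ of a star $X$ is its number of leaves. Put
\begin{align}
\Phi_r(F)\triangleq\sum_{X\in F}\varphi_r(n(X)).
\end{align}
Write $X\to Y$ if $n(X)\ge3$ and some leaf of $X$ is adjacent in $G$ to the center of $Y$. The \emph{level} $\ell(Y)$ is the largest size of a star from which $Y$ can be reached along such arcs, including $Y$ itself.

\begin{definition}[Balanced Star Factor]\label{def:bal}
A star factor is balanced if (i) no leaf of a star of size at least $3$ is adjacent in $G$ to a leaf of any star, and (ii) $\ell(Y)\le n(Y)+1$ for every star $Y$.
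\end{definition}

The next lemma uses the exchange argument for semi-matchings and balanced edge covers \cite{HLLT06,HOSY08}.

\begin{lemma}\label{lem:bal}
A balanced star factor exists and can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
Start from a minimal edge cover, which is a star factor. Suppose that a leaf $v$ of $X$, with $n(X)\ge3$, is adjacent to a leaf $v'$ of $Y$. If $n(Y)\ge2$, where possibly $Y=X$, detach $v$ and $v'$ and form the star $vv'$. If $n(Y)=1$, make $v'$ the center of $Y$ and move $v$ to $Y$. If (ii) fails, take a directed path of distinct stars from some $X$ to some $Y$ with $n(X)\ge n(Y)+2$, and move one leaf along each arc. Each of these operations decreases $\sum_Xn(X)^2$, so fewer than $N^2$ of them occur.
\end{IEEEproof}

Finally, let $y(p)\triangleq(1-p)^2/p$. Since $np+ry(p)=(n+r)p+r/p-2r$, for $n\ge r$ we have
\begin{align}\label{eq:var}
\varphi_r(n)=1+\min_{0<p\le1/2}\big(np+ry(p)\big).
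\end{align}
The minimizer is $p_r(n)\triangleq\min\{1/2,\sqrt{r/(n+r)}\}$, which is non-increasing in $n$. On $[r,\infty)$, the function $\varphi_r$ has slope between $0$ and $1/2$, and satisfies $\varphi_r(n)\ge1+\sqrt{rn}$.

\section{A Lower Bound on the PIR Capacity}\label{sec:lower}

\subsection{Motivating Example}
We first explain \eqref{eq:var} by an informal count on the multi-star. Suppose that the user obtains one desired symbol per round, and that each leaf answers in a fraction $p\le1/2$ of the rounds.

When the leaf holding $W_\theta$ is silent, the symbol must come from the center. As in the star schemes of \cite{SGT23,YJ23,SK26}, the center sends sums over groups of leaves, and the other leaves of the relevant group cancel the interference. Each group costs $r$ symbols, since any of the $r$ files of a leaf may be desired.

When the leaf holding $W_\theta$ answers, a single random sum per group suffices, because the desired symbol can be hidden in the query to that leaf. Groups are then $r$ times cheaper. Hence they can be made small, and few other leaves have to answer.

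The other leaves can therefore spend almost all of their budget $p$ on the rounds of the first kind. In these rounds, a group may contain a fraction $p/(1-p)$ of the leaves. The center sends about $(1-p)\cdot r\cdot\frac{1-p}p=ry(p)$ symbols per round.

In a general graph, a leaf is adjacent to many centers with different values of $p$. Running one star scheme per center would add up these values at the leaf. The scheme below pays only for the largest one.

\subsection{General Scheme for $r$-Multigraphs}

\begin{theorem}\label{thm:ach}
Let $r\ge1$, and let $F$ be a balanced star factor of $G$ in which $s_r$ stars have size greater than $r$. Then,
\begin{align}
\frac1{\Cp(G^{(r)})}\le\Phi_r(F)+5\sqrt r\,s_r .
\end{align}
\end{theorem}

The proof rests on a scheme for bipartite graphs. We call the vertices on one side \emph{hubs} and those on the other side \emph{spokes}.

\begin{lemma}\label{lem:scheme}
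Let $B$ be a bipartite graph without isolated vertices, and assign $p_u\in(0,1/2]$ to each hub $u$. For every $\varepsilon>0$, there is a PIR scheme for $B^{(r)}$ in which each hub $u$ has load at most $ry(p_u)+4\sqrt r+\varepsilon$, and each spoke $v$ has load at most $\max_{u\sim v}p_u+\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Let $q\ge K$ be a power of two, and assign distinct elements $\alpha_f\in\F_q$ to the files. View each file as a vector in $\F_q^\lambda$, and let $W_{uv}\in\F_q^{r\lambda}$ be the concatenation of the files on $uv$. Fix $\eta>0$, and put $T=\lceil(1+\eta)\lambda\rceil$ and
\begin{align*}
M=\lfloor\sqrt r\rfloor,\quad \delta_u=\frac{p_u}M,\quad \kappa_u=\frac{M-p_u}{1-p_u}\in[M,2M-1].
\end{align*}
Let $\mu_u$ be the distribution on $\{\lfloor\kappa_u\rfloor,\lceil\kappa_u\rceil\}$ with mean $\kappa_u$. We use three kinds of random queries. In each, all coefficient vectors are independent and uniform.
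\begin{itemize}
\item A \emph{spoke query} to $v$ lists the neighbors $u$ with $p_u\ge t$, where $t$ is uniform on $[0,1]$ and is not sent. It gives a vector $c_{uv}\in\F_q^{r\lambda}$ for each listed $u$. The answer is the sum of $\langle c_{uv},W_{uv}\rangle$ over the list. Nothing is returned if the list is empty.
\item A \emph{cell query} to a hub $u$ gives each neighbor $v$ a vector $c_{uv}$ and a label in $\{0,1,\ldots,2M\}$. The labels are independent with law $\nu_u$, which gives mass $\delta_u$ to each nonzero label and $1-2p_u$ to $0$. For each nonzero label, the hub returns the sum of $\langle c_{uv},W_{uv}\rangle$ over the neighbors with that label.
\item A \emph{$k$-block} at a hub $u$ consists of a set $X$, containing each neighbor independently with probability $k\delta_u$, and a vector $c_f\in\F_q^\lambda$ for each file of $u$. The hub returns the $r$ symbols
\begin{align}\label{eq:block}
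\sum_{v\in X}\sum_{f\in uv}\alpha_f^{\,j}\langle c_f,W_f\rangle,\qquad 0\le j<r.
\end{align}
\end{itemize}

For each hub $u$ and each $k$ in the support of $\mu_u$, the user draws an infinite i.i.d.\ sequence of $k$-blocks, independently of all other sequences. The first
\begin{align}\label{eq:table}
\Big\lceil(1+\eta)T\,\frac{(1-p_u)\mu_u(k)}{k\delta_u}\Big\rceil
\end{align}
of them are sent to $u$. These blocks form the \emph{table} of $u$.

Let $W_\theta$ be stored at hub $a$ and spoke $b$, and put
\begin{align*}
P(x)=\prod_{f\in ab,\ f\ne\theta}(x-\alpha_f).
\end{align*}
The user prepares $T$ rounds of further queries, all in advance. Each round is generated as follows.
\begin{enumerate}
\item Draw $t_b$ uniformly from $[0,1]$. If $t_b\le p_a$, the round is \emph{direct} and $k=1$. Otherwise, it is a \emph{table round} and $k$ is drawn from $\mu_a$. Thus $1\le k<2M$, and
\begin{align}\label{eq:meank}
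\E[k]=p_a+(1-p_a)\kappa_a=M.
\end{align}
\item For the spokes $v\ne b$, draw $t_v$ independently and uniformly from $[0,1]$, with one exception. In a table round, take the first unused $k$-block of $a$ whose set $X$ contains $b$. For each neighbor $v\ne b$ of $a$, draw $t_v$ uniformly from $[0,k\delta_a]$ if $v\in X$, and from $(k\delta_a,1]$ otherwise.
\item Call an edge $ub$ \emph{active} if $t_b\le p_u$. For $v\ne b$, call $uv$ active if $t_v\le k\delta_u$.
\item Give each hub $u$ a cell query with fresh vectors $c_{uv}$ and the following labels. Draw a private uniform $k$-subset $J_u$ of $[2M]=\{1,\ldots,2M\}$. If $b$ is a neighbor of $u$, its label is uniform on $J_u$ when $t_b\le p_u$, uniform on $[2M]\setminus J_u$ when $p_u<t_b\le2p_u$, and $0$ otherwise. The label of $v\ne b$ is drawn from $\nu_u$, conditioned to lie in $J_u$ if $uv$ is active and outside $J_u$ if not. For $u=a$ in a table round, this conditioning is omitted.
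\item Give each spoke the list of its active edges with their vectors $c_{uv}$, modified as follows. In a direct round, draw $z$ uniformly from $\F_q^\lambda$ and add it to the part of $c_{ab}$ that multiplies $W_\theta$. In a table round, replace the vector of each active edge $av$ by $(P(\alpha_f)c_f)_{f\in av}$, using the block of step 2, and put $z=P(\alpha_\theta)c_\theta$.
\end{enumerate}
In each sequence of $a$, the blocks containing $b$ are i.i.d., and their other members and their vectors keep the original distribution. Hence the rounds are i.i.d. Moreover, within a round and given $(t_b,k)$, the variables $t_v$, $v\neq b$, are independent and uniform on $[0,1]$.

\emph{Privacy:} The list of spoke $b$ has the distribution required of a spoke query. The list of $v\ne b$ consists of the neighbors $u$ with $p_u\ge Mt_v/k$. For $0\le x\le1/2$, we have $kx/M\le1$, so \eqref{eq:meank} gives
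\begin{align*}
\Pr[Mt_v/k\le x]=\E[k]\,x/M=x .
\end{align*}
Thus this list also has the required distribution. Given a list, its vectors are independent and uniform, because $P(\alpha_f)\ne0$ for $f\notin ab$. So every spoke receives $T$ independent spoke queries.

Next, consider a hub $u$. Since $\nu_u(J_u)=k\delta_u$, the labels of its neighbors $v\ne b$ are i.i.d.\ with law $\nu_u$, even given $t_b$, $k$, $J_u$ and the label of $b$. The label of $b$ is nonzero with probability $2p_u$, and by symmetry it is then uniform on $[2M]$. So $u$ receives $T$ independent cell queries with the prescribed distribution. These are independent of its table. Indeed, the table of $u\ne a$ is never used, and the cell queries of $a$ are generated without reference to any block. Therefore, no server's query distribution depends on $\theta$.

\emph{Reliability:} In a round, the answers of the spokes contain one term for each active edge. Adding the answers of hub $u$ for the labels in $J_u$ cancels the terms at $u$. In a direct round, we do this for all hubs, and $\langle z,W_\theta\rangle$ remains. In a table round, we do it for all $u\ne a$. The active edges at $a$ are then the edges $av$ with $v\in X\setminus\{b\}$. As $P$ has degree $r-1$, the symbols \eqref{eq:block} yield
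\begin{align*}
\langle z,W_\theta\rangle+\sum_{v\in X\setminus\{b\}}\ \sum_{f\in av}P(\alpha_f)\langle c_f,W_f\rangle ,
\end{align*}
and again the user obtains $\langle z,W_\theta\rangle$.

The $T$ vectors $z$ are independent and uniform. Decoding fails only if they do not span $\F_q^\lambda$, or if some round uses a block beyond the table. The first event has probability at most $q^{\lambda-T}$. For the second, by \eqref{eq:table}, the expected number of $k$-blocks in the table of $a$ that contain $b$ is at least $1+\eta$ times the expected number needed. By the law of large numbers, the failure probability is at most some $\rho$ for every $\theta$, where $\rho\to0$ as $\lambda\to\infty$.

The user sees a failure before sending any query, which lets us remove it without affecting privacy. For a server $w$, let $\pi_\theta(x)$ be the probability, under demand $\theta$, that its whole query equals $x$ and there is no failure. Let $\pi(x)=\min_\theta\pi_\theta(x)$. On failure, the user asks every server for all of its files. Otherwise, the user sends the prepared query $x$ to $w$ with probability $\pi(x)/\pi_\theta(x)$, and with the remaining probability asks $w$ for all of its files. Decoding now always succeeds. Server $w$ receives $x$ with probability $\pi(x)$ under every demand, so privacy is exact. Since the prepared query $Q_w$ has the same law for all $\theta$, the request for all files has probability at most
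\begin{align*}
\sum_x\sum_\theta\big(\Pr[Q_w=x]-\pi_\theta(x)\big)\le K\rho .
\end{align*}
This adds $o(\lambda)$ symbols to the expected download.

\emph{Rate:} Every answer has $O(\lambda)$ symbols, so its entropy is at most its expected length in bits plus $O(\log\lambda)$. Let $\lambda\to\infty$ and then $\eta\to0$. In the limit, the load of spoke $v$ is at most $\max_{u\sim v}p_u$. Dropping the subscript $u$, the load of a hub is at most
\begin{align}\label{eq:hub}
2M+\frac{r(1-p)M}{p}\,\E_\mu[1/k].
\end{align}
Write $\kappa=j+\xi$ with $j=\lfloor\kappa\rfloor\ge M$. Then $\xi\le\kappa-M=p(M-1)/(1-p)$, and
\begin{align*}
\E_\mu[1/k]=\frac1\kappa+\frac{\xi(1-\xi)}{\kappa j(j+1)}\le\frac1\kappa+\frac{p(M-1)}{(1-p)M^2(M+1)} .
\end{align*}
Furthermore,
\begin{align*}
\frac{r(1-p)M}{p\kappa}=ry(p)+\frac{r(1-p)^2}{M-p}\le ry(p)+\frac rM .
\end{align*}
Hence \eqref{eq:hub} is at most $ry(p)+2M+2r/(M+1)$, which is at most $ry(p)+4\sqrt r$.
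\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Call a star \emph{heavy} if its level is at least $r+3$. By Definition~\ref{def:bal}(ii), a heavy star has size at least $r+2\ge3$. Let the hubs and spokes be the centers and leaves of the heavy stars, and give the center of a heavy star $X$ the parameter $p_r(\ell(X))$.

Let $v$ be a leaf of a heavy star $X$. By Definition~\ref{def:bal}(i), every neighbor of $v$ is the center of a star $Y$ with $X\to Y$. Then $\ell(Y)\ge\ell(X)$, so this neighbor is a hub with parameter at most $p_r(\ell(X))$. In particular, the edges meeting spokes form a bipartite graph between hubs and spokes. Apply Lemma~\ref{lem:scheme} to these edges, and independently apply the basic scheme to the remaining edges. The part that does not contain $W_\theta$ is run with an arbitrary fixed demand. The combined scheme is reliable and private.

Consider a heavy star of size $n$ and level $\ell\in\{n,n+1\}$, and let $p=p_r(\ell)$. As $\varepsilon\to0$, its total load is at most
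\begin{align*}
1+np+ry(p)+4\sqrt r&\le\varphi_r(\ell)+4\sqrt r\\
&\le\varphi_r(n)+\tfrac12+4\sqrt r,
\end{align*}
by \eqref{eq:var}. Any other star has size $n\le r+2$ and total load at most $n+1$. This equals $\varphi_r(n)$ if $n\le r$, and is at most $\varphi_r(n)+1$ otherwise. Summing over the stars proves the theorem.
\end{IEEEproof}

\section{An Upper Bound on the PIR Capacity}\label{sec:upper}

\begin{theorem}\label{thm:conv}
For every $r\ge1$ and every star factor $F$ of $G$,
\begin{align}
\frac1{\Cp(G^{(r)})}\ge\Phi_r(F)-\sum_{X\in F}\min\{2,\,2^{n(X)-r}\}.
\end{align}
\end{theorem}

\begin{remark}
If $F$ is a perfect matching, the right side is $N(1-2^{-r})$, which is the matching bound of \cite[Theorem~2]{Meel25}.
\end{remark}

We need the following form of the converse for exact-repair regenerating codes with $k=d=n-1$. That converse is due to \cite{PK15} for linear codes and to \cite{Tian26} in general. Since we require a conditional version without symmetry, we include a proof. Like \cite{Tian26}, it uses conditional sampling, a device that also underlies non-Shannon inequalities \cite{ZY98}.

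\begin{lemma}\label{lem:repair}
Let $Y=(Y_1,\ldots,Y_n)$ and $Z$ be finite random variables. For $j\ne i$, let $S_{ji}$ be a function of $(Y_j,Z)$, and suppose that each $Y_i$ is a function of $Z$ and $(S_{ji})_{j\ne i}$. Put $\beta=H(Y|Z)$,
\begin{align*}
\tau=\sum_iH(Y_i|Z)-\beta,\qquad\gamma=\sum_{j<i}H(S_{ji}|Z).
\end{align*}
Then $\gamma\ge t\beta-\binom t2\tau$ for every integer $t\ge0$.
\end{lemma}

\begin{IEEEproof}
We use induction on $t$, the case $t=0$ being trivial. Given $(Y,Z)$, draw $Z_1,\ldots,Z_n$ independently, with $Z_j$ following the conditional law of $Y_{>j}$ given $(Y_j,Z)$. The hypotheses still hold with $Z'=(Z,Z_1,\ldots,Z_n)$ in place of $Z$. Let $\beta',\tau',\gamma'$ be the corresponding quantities. Since $(Y_j,Z,Z_j)$ has the law of $(Y_j,Z,Y_{>j})$,
\begin{align*}
\beta'+\tau'&\le\sum_jH(Y_j|Y_{>j},Z)=\beta,\\
\beta-\beta'&\le\sum_jI(Y_j;Z_j|Z)=\sum_jI(Y_j;Y_{>j}|Z)=\tau,
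\end{align*}
where the second line uses the conditional independence of the $Z_j$. So $\beta'\ge\beta-\tau$ and $\tau'\le\tau$.

Next, $Y_i$ is a function of $Z$, $Y_{>i}$ and $(S_{ji})_{j<i}$. Hence
\begin{align*}
H(Y_i|Y_{>i},Z)&=\sum_{j<i}I\big(S_{ji};Y_i\,\big|\,(S_{li})_{j<l<i},Y_{>i},Z\big)\\
&\le\sum_{j<i}I(S_{ji};Y_{>j}|Z)\\
&=\sum_{j<i}I(S_{ji};Z_j|Z).
\end{align*}
Summing over $i$ gives $\beta\le\gamma-\gamma'$. By induction,
\begin{align*}
\gamma\ge\beta+(t-1)(\beta-\tau)-\tbinom{t-1}2\tau=t\beta-\tbinom t2\tau ,
\end{align*}
as required.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Fix a scheme for $G^{(r)}$ and a star of $F$, with center $0$ and leaves $1,\ldots,n$. Since the stars are vertex-disjoint, it suffices to show that the total load of this star is at least $\varphi_r(n)-\min\{2,2^{n-r}\}$.

Let $Y_i=(W_{i1},\ldots,W_{ir})$ be the files on the edge $0i$. By privacy, the $nr$ demands can be coupled so that the center receives the same query in all of them. That is, we draw $Q_0$ once, and for each demand $(i,k)$ we draw the other queries from their conditional law given $Q_0$. Let $A$ be the answer of the center, and $B_j^{ik}$ the answer of leaf $j$ under demand $(i,k)$. From now on, all entropies are divided by $L$, and are conditioned on all of these queries and on all files other than $Y_1,\ldots,Y_n$. Under this conditioning:
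\begin{itemize}
\item the $Y_j$ are independent, and $B_j^{ik}$ is a function of $Y_j$;
\item $W_{ik}$ is a function of $A$ and $(B_j^{ik})_{j\in[n]}$;
\item by privacy, the entropy of $B_j^{ik}$ given any set of files does not depend on $(i,k)$.
\end{itemize}
Put $d=H(A)$, $p_j=H(B_j^{ik})$ and $p=\frac1n\sum_jp_j$, and order the leaves so that $p_1\le\cdots\le p_n$. The total load of the star is at least $d+np$.

Let $S_{ji}=(B_j^{ik})_{k\in[r]}$. Then $H(S_{ji})\le rp_j$, and $Y_i$ is a function of $A$ and $(S_{ji})_{j\in[n]}$. In particular,
\begin{align}\label{eq:one}
d\ge H\big(A\,|\,(Y_j)_{j\ne i}\big)\ge r(1-p_i).
\end{align}

\emph{Case $n\le r$:} We run the two-server recursion of \cite{SJ17} with unequal weights, as in \cite{BU18}. For $0\le k\le r$, let $\mathcal W_k$ consist of all files except $W_{11},\ldots,W_{1k}$, and put
\begin{align*}
g_k=1-H(B_1^{11}|\mathcal W_k),\qquad h_k=1-H(A|\mathcal W_k).
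\end{align*}
Then $g_0=h_0=1$ and $g_k\le g_{k-1}$. Reliability gives
\begin{align*}
H(A,B_1^{1k}|\mathcal W_k)=1+H(A,B_1^{1k}|\mathcal W_{k-1}),
\end{align*}
and so $g_k+h_k\le\min\{g_{k-1},h_{k-1}\}$. It follows that $g_k+h_k\le2^{1-k}$, and that $mg_k+h_k\le(m-1)g_{k-1}+h_{k-1}$ for $m\ge1$. Applying the latter inequality $n-1$ times,
\begin{align*}
ng_r+h_r\le g_{r-n+1}+h_{r-n+1}\le2^{n-r}.
\end{align*}
As $g_r=1-p_1\ge1-p$ and $h_r\ge1-d$, we conclude that $d+np\ge n+1-2^{n-r}$.

\emph{Case $n>r$:} If $p\ge1/2$, then \eqref{eq:one} and \eqref{eq:var} give
\begin{align*}
d+np\ge r+(n-r)p\ge(n+r)/2\ge\varphi_r(n)-1 .
\end{align*}
So assume that $p<1/2$. Then $d>0$ by \eqref{eq:one}. Apply Lemma~\ref{lem:repair} with $Z$ consisting of $A,S_{11},\ldots,S_{nn}$ and the standing conditioning. Let $x=nr(1-p)$ and $\alpha=\sum_iH(Y_i|S_{ii})\ge x$. The independence of the $Y_i$ gives $\beta\ge\alpha-d$, and hence $\tau\le\alpha-\beta\le d$. By the ordering of the leaves, $\gamma\le r\sum_j(n-j)p_j\le\binom n2rp$. Therefore,
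\begin{align}\label{eq:t}
n(n-1)rp\ge2tx-t(t+1)d
\end{align}
for all integers $t\ge0$. Take $t=\lfloor w\rfloor$, where $w=x/d$. Since $(w-t)(w-t-1)\le0$, the right side of \eqref{eq:t} is at least $d(w^2-w)=x^2/d-x$. Rearranging,
\begin{align*}
d\ge\frac{r(1-p)^2}{p'},\qquad p'\triangleq p+\frac{1-2p}n .
\end{align*}
As $n\ge2$, we have $p<p'\le1/2$. Thus $d\ge ry(p')$ and $np\ge np'-1$. By \eqref{eq:var}, $d+np\ge\varphi_r(n)-2$.
\end{IEEEproof}

\section{Comparison of the Bounds}

\begin{corollary}\label{cor:main}
For every $r\ge1$ and every balanced star factor $F$ of $G$, the bounds \eqref{eq:main} hold with $\Phi=\Phi_r(F)$. The left inequality holds for every star factor.
\end{corollary}
\begin{IEEEproof}
If $n>r$, then $\varphi_r(n)\ge r+1$. If $n\le r$, then $2^{n-r}\le(n+1)/(r+1)=\varphi_r(n)/(r+1)$. Now apply Theorems~\ref{thm:ach} and~\ref{thm:conv}.
\end{IEEEproof}

The next corollary describes exactly when the limit $1/N$ of \cite{JJ20} remains valid for a graph that grows with $r$.

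\begin{corollary}\label{cor:threshold}
Let $r\to\infty$, and let $G$ and $N$ depend arbitrarily on $r$. Then $N\,\Cp(G^{(r)})\to1$ if and only if $G$ has a star factor $F$ with $\sum_{X\in F}(n(X)-r)^+=o(N)$.
\end{corollary}
\begin{IEEEproof}
Every star factor has $N=\sum_X(n(X)+1)$, and
\begin{align*}
\tfrac12(n-r)^+\le n+1-\varphi_r(n)\le(n-r)^+ .
\end{align*}
So the stated condition is equivalent to $\Phi_r(F)=(1-o(1))N$. It is sufficient by the left side of \eqref{eq:main} and the basic scheme. It is necessary by the right side of \eqref{eq:main}, applied to a balanced factor.
\end{IEEEproof}

The bounds also meet for bounded $r$ when the stars are large.

\begin{corollary}\label{cor:bip}
For $m\le n$, uniformly in $r\ge1$,
\begin{align*}
\frac1{\Cp(\mathbb K_{m,n}^{(r)})}=\Big(1+O\big(\sqrt{m/n}\big)\Big)\,m\,\varphi_r(n/m).
\end{align*}
In particular, $\Cp(\mathbb K_{m,n}^{(r)})\sim1/(2\sqrt{rmn})$ as $n/(rm)\to\infty$.
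\end{corollary}
\begin{IEEEproof}
Take $m$ stars centered on the smaller side, with sizes $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$. This factor $F$ is balanced, and $|\Phi_r(F)-m\varphi_r(n/m)|\le m$. If $n/m\le r$, the errors in Theorems~\ref{thm:ach} and~\ref{thm:conv} are $O(m)$, and the main term exceeds $n$. Otherwise, the errors are $O(m\sqrt r)$, and the main term exceeds $\sqrt{rmn}$.
\end{IEEEproof}

\begin{remark}
Both bounds of \cite{Meel25} depend on $r$ through the factor $2-2^{1-r}<2$. By Corollary~\ref{cor:bip}, for fixed $r$ the ratio $\Cp(G)/\Cp(G^{(r)})$ tends to $\sqrt r$ on large stars. Hence the cost of multiplicity is unbounded in general.
\end{remark}

Finally, we show that a term of order $\sqrt r$ in Theorem~\ref{thm:ach} is unavoidable, even for nonlinear schemes. Since $\varphi_r(2r)=1+3r/2$, the same is true of the order $1/\sqrt r$ in \eqref{eq:main}.

\begin{theorem}\label{thm:second}
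For every $r\ge1$,
\begin{align*}
\frac1{\Cp(\mathbb K_{1,2r}^{(r)})}\ge\varphi_r(2r)+\frac{\sqrt r}4-\frac32 .
\end{align*}
\end{theorem}

\begin{IEEEproof}
Keep the notation of the proof of Theorem~\ref{thm:conv}, with $n=2r$. Put $e_1=d-r(1-p)$ and $e_2=d-r(2-3p)$. Then
\begin{align}\label{eq:e}
d+np=\frac{3r+e_1+e_2}2,\qquad p=\frac12+\frac{e_2-e_1}{2r}.
\end{align}
Let $m=\lceil\sqrt r\rceil\le n-1$. Choose a leaf $i$ and a set $J$ of $m$ other leaves uniformly at random. Condition additionally on $Y_l$ for all $l\notin J\cup\{i\}$, and let $\E$ denote the average over $(i,J)$. Put $\sigma=\E\,I(A;Y_i)$.

Expand the mutual information between $A$ and the $m+1$ remaining variables $Y_l$ by the chain rule, in a random order. By independence, each of the first $m$ terms has mean at least $\sigma$. By \eqref{eq:one}, the last has mean at least $r(1-p)$. Hence
\begin{align}\label{eq:sigma}
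0\le m\sigma\le e_1 .
\end{align}
For $j\in J$, given all other files, $(A,S_{ii},S_{ji},S_{jj})$ determines first $Y_i$ and then $Y_j$. So $H(S_{ji})\ge2r-d-rp_i-rp_j$, and
\begin{align}\label{eq:red}
0\le\E\sum_{j\in J}\big(rp_j-H(S_{ji})\big)\le me_2 .
\end{align}

Let $D_k=(B_j^{ik})_{j\in J}$. The tuple $(D_1,\ldots,D_r)$ is independent of $Y_i$. By reliability,
\begin{align*}
I(A;Y_i,D_k)&\ge I(A;W_{ik}|D_k,B_i^{ik})\\
&=1-I(W_{ik};B_i^{ik}).
\end{align*}
By privacy, $I(W_{ik};B_i^{ik})=I(W_{ik};B_i^{i1})$. Since the files are independent, these quantities sum over $k$ to at most $p_i$. Therefore,
\begin{align}\label{eq:gain}
\E\sum_kI(A;D_k|Y_i)\ge r-p-r\sigma .
\end{align}
On the other hand,
\begin{align*}
d&\ge\sum_kI(A;D_k|Y_i,D_{<k})\\
&\ge\sum_kI(A;D_k|Y_i)-\sum_kI(D_k;D_{<k}),
\end{align*}
and the last sum equals $\sum_{j\in J}(rp_j-H(S_{ji}))$. Combining this with \eqref{eq:sigma}--\eqref{eq:gain} gives $d\ge r-p-re_1/m-me_2$, that is,
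\begin{align*}
(1+r/m)e_1+me_2\ge(r-1)p\ge\frac{r-1}2-\frac{e_1}2 ,
\end{align*}
where the second inequality uses \eqref{eq:e} and $e_1,e_2\ge0$. As $r/m\le\sqrt r$ and $m\le\sqrt r+1$, we obtain
\begin{align*}
\frac{e_1+e_2}2\ge\frac{r-1}{4\sqrt r+6}\ge\frac{\sqrt r}4-\frac12 .
\end{align*}
The theorem now follows from \eqref{eq:e}.
\end{IEEEproof}

\end{document}
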